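\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\bx{\mathbf{x}}
\def\bX{\mathbf{X}}
\def\bu{\mathbf{u}}
\def\bw{\mathbf{w}}
\def\one{\mathbf{1}}
\def\tr{\mathrm{trace}}
\def\bmu{{\boldsymbol{\mu}}}

\begin{document}

\title{Combined Hypothesis Testing on Graphs:\\ An Elementary Proof of the Detection Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To detect a Gaussian mean that is smooth over an unweighted graph, Wang and Yuan maximize a regularized $\chi^2$ statistic over its tuning parameter. We give one short proof of their two principal results: rate optimality on Erd\H{o}s--R\'enyi graphs with a fixed edge probability, and a performance bound for every graph. The main observation is that the normalized weights on the nonzero Laplacian eigenvalues trace a curve of length at most $\log\kappa$, where $\kappa$ is the ratio of the largest of these eigenvalues to the smallest. A single integration along the curve shows that the critical value at a fixed level is $O(\sqrt{\log(e+\log\kappa)})$. This replaces both the random matrix theory and the generic chaining of the original proofs, and reduces the factor $\log\log n$ in the general consistency condition for $n$ nodes to its square root.
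\end{abstract}

\section{Introduction}

Effects too weak to be seen one at a time can often be detected together. Gene set enrichment analysis is built on this idea. See, e.g., \cite{Subramanian2005} and \cite{EfronTibshirani2007}. In a standard model, the genes of a pathway are the $n$ nodes of a known graph $G=(V,E)$, their scores form a vector $\bX\sim N(\bmu,I)$, and one tests
$$
H_0:\bmu=\mathbf{0}\qquad\text{against}\qquad H_a:\bmu\ne\mathbf{0}.
$$

\cite{WangYuan2016} proposed a test that gains power when $\bmu$ varies little along edges, without being told how smooth $\bmu$ is. Their headline result, Theorem 4, says that the test attains the optimal detection rate on almost all graphs. Their Theorem 5 bounds its performance on any given graph. (All theorem numbers and comments refer to the arXiv version.) In both cases the difficulty is to bound, under $H_0$, the maximum $T_{\max}$ of a continuum of standardized quadratic forms. For random graphs, they derive its limiting distribution from the eigenvalue estimates of \cite{FurediKomlos1981}. For general graphs, they divide the tuning parameter into three ranges, cut the middle range into dyadic blocks, and apply the Hanson--Wright inequality and generic chaining within each block.

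The purpose of this article is to obtain both theorems from one elementary estimate. We bound $T_{\max}$ by the fundamental theorem of calculus, applied once over the whole range of the tuning parameter. The only probabilistic tools in the paper are Gaussian moment formulas and the inequalities of Markov, Cauchy--Schwarz and Hoeffding.

The estimate is also sharper. On every graph it gives $T_{\max}=O_p(\sqrt{\log\log n})$ under $H_0$, in place of $O_p(\log\log n)$. As explained in Section \ref{sec:gen}, this fills a gap in the original derivation of the second assertion of their Theorem 5.

The ingredients have precedents. Bounding a maximum through the length of a curve on the sphere goes back to \cite{Hotelling1939}. See also \cite{Davies1977}, \cite{Naiman1986}, and \cite{JohnstoneSiegmund1989}. Treating the largest coefficients of a random sum separately is a familiar device; see, e.g., \cite{MontgomerySmith1990}. Uniform control of quadratic forms along regularization paths has been studied for ordered smoothers, typically by chaining. See, e.g., \cite{Kneip1994}, \cite{Kunzel2014}, and \cite{BellecYang2019}. The closest result there is Lemma 4 of \cite{Golubev2011}, an iterated logarithm bound proved by chaining. It concerns the lower tail of the quadratic forms, which is sub-Gaussian, whereas testing requires the heavier upper tail. Our contribution is the bound on the length of the curve by the logarithm of the condition number, and the short route from it to both theorems.

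Section \ref{sec:meth} recalls the test and states the basic estimate. Sections \ref{sec:ave} and \ref{sec:gen} apply it to random and to arbitrary graphs. Complete proofs are in Section \ref{sec:proof}.

\section{Methodology}
\label{sec:meth}

Throughout, $G$ is an undirected and unweighted graph on $n\ge4$ nodes, without loops or multiple edges. Its Laplacian $L$ and the associated smoothness classes are given by
$$
\bx^\top L\bx=\sum_{\{v,v'\}\in E}(x_v-x_{v'})^2,\qquad
\Theta_G(\eta^2)=\{\bmu\in\RR^n:\bmu^\top L\bmu\le\eta^2\}.
$$
The kernel of $L$ consists of the vectors that are constant on each of the $K\ge1$ connected components. Let $\rho_1\le\cdots\le\rho_N$ be the $N=n-K$ positive eigenvalues, and put
$$
\kappa=\rho_N/\rho_1,\qquad s=\sqrt{\log(e+\log\kappa)}\ge1,
$$
with $\kappa=1$ if there are no edges.

For $\lambda\ge0$ write $H_\lambda=(I+\lambda L)^{-1}$. Its limit $H_\infty$ is the projection onto the kernel of $L$. With $\|\cdot\|_{\rm F}$ the Frobenius norm, the statistic of \cite{WangYuan2016} is
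$$
T_{\max}=\sup_{\lambda\ge0}T_\lambda,\qquad\text{where}\qquad
T_\lambda={\bX^\top H_\lambda\bX-\tr(H_\lambda)\over\|H_\lambda\|_{\rm F}}.
$$
By continuity, allowing $\lambda=\infty$ does not change the supremum. Their test $\varphi_T$ at level $\alpha\in(0,1)$ rejects when $T_{\max}>q_\alpha$, the $1-\alpha$ quantile of its null distribution for the given graph. The Type II error of a test $\Psi$ is denoted by $\beta(\Psi;\bmu)=\EE_{\bmu}(1-\Psi)$.

We measure the strength of an effect by the largest mean that it gives to one of these statistics:
$$
D(\bmu)=\max_{0\le\lambda\le\infty}{\bmu^\top H_\lambda\bmu\over\|H_\lambda\|_{\rm F}}.
$$
The test succeeds as soon as $D(\bmu)$ is large compared with $s$.

\begin{theorem}
\label{th:key}
For every graph $G$ and every $t\ge1$,
\begin{equation}
\label{eq:null}
\PP_0\{T_{\max}>20st\}\le2/t^2.
\end{equation}
Moreover, for every $\alpha\in(0,1)$ and $\bmu\in\RR^n$,
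\begin{equation}
\label{eq:power}
\beta(\varphi_T;\bmu)\le17/D(\bmu)\qquad\text{whenever}\qquad D(\bmu)\ge60s/\sqrt\alpha.
\end{equation}
\end{theorem}

The constants are chosen for convenience. In the asymptotic statements below, $\alpha$ is fixed and $n\to\infty$, while $G$, $\eta$ and $\bmu$ may depend on $n$. We write $a_n\gg b_n$ for $a_n/b_n\to\infty$.

\section{Average-Case Analysis}
\label{sec:ave}

In the Erd\H{o}s--R\'enyi model $ER(n,p)$, edges are present independently with probability $p$. For fixed $p$, the ratio $\kappa$ stays bounded with high probability, so maximizing over $\lambda$ costs only a constant. The resulting detection rate is
$$
r^2_{\rm ER}(\eta^2)=\min\left\{n^{1/2},\ \max\{1,\eta^2/n\}\right\}.
$$

\begin{theorem}
\label{th:er}
Fix $p,\alpha\in(0,1)$. There are sets $\mathcal G_n$ of graphs, with probability at least $1-n^2e^{-(n-2)p^4/2}$ under $ER(n,p)$, such that for any $M_n\to\infty$,
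$$
\sup_{G\in\mathcal G_n}\ \sup_{\eta\ge0}\ \sup_{\bmu\in\Theta_G(\eta^2):\,\|\bmu\|^2\ge M_nr^2_{\rm ER}(\eta^2)}\beta(\varphi_T;\bmu)\to0.
$$
Conversely, for every graph $G$ on $n$ nodes, every $\eta\ge0$ and every $\alpha$-level test $\Psi$,
\begin{equation}
\label{eq:lower}
\sup_{\bmu\in\Theta_G(\eta^2):\,\|\bmu\|^2\ge r^2_{\rm ER}(\eta^2)}\beta(\Psi;\bmu)\ge(1-\alpha)^2/e.
\end{equation}
\end{theorem}

This contains both halves of Theorem 4 of \cite{WangYuan2016}, with the constant in their lower bound equal to one. The bound (\ref{eq:lower}) holds for each $n$ and each realization of the graph. It is witnessed by a finite set of effects that does not depend on the graph, so it applies equally to the essential supremum in their formulation.

\section{General Performance Bounds}
\label{sec:gen}

On an arbitrary graph, $\kappa$ is at most $n^3$, so that $s=O(\sqrt{\log\log n})$. Following \cite{WangYuan2016}, let $x_\ast(G,\eta^2)$ be the positive solution of
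\begin{equation}
\label{eq:master}
x^2=(\log\log n)\,\|H_{x/(2\eta^2)}\|_{\rm F}^2,
\end{equation}
where $x/0=\infty$. There is exactly one, because the right side is continuous, positive, bounded and nonincreasing in $x>0$.

\begin{theorem}
\label{th:gen}
For any fixed $\alpha\in(0,1)$ and any sequence of graphs, $\beta(\varphi_T;\bmu)\to0$ whenever
\begin{equation}
\label{eq:condD}
D(\bmu)\gg\sqrt{\log\log n}.
\end{equation}
In particular, $\beta(\varphi_T;\bmu)\to0$ whenever
\begin{equation}
\label{eq:condx}
\bmu\in\Theta_G(\eta^2)\qquad\text{and}\qquad\|\bmu\|^2\gg x_\ast(G,\eta^2).
\end{equation}
\end{theorem}

Theorem 5 of \cite{WangYuan2016} has the more demanding condition $D(\bmu)\gg\log\log n$ in place of (\ref{eq:condD}), and the same condition (\ref{eq:condx}). It also assumes that $\rho_1$ is at least a negative power of $n$, which is automatic for unweighted graphs.

The square root matters for the second assertion. The original proof proceeds by claiming that (\ref{eq:condx}) implies $D(\bmu)\gg\log\log n$, and this implication can fail. Take $G$ connected and $\eta$ zero or sufficiently small, so that $x_\ast\sim\sqrt{\log\log n}$. A constant vector with $\|\bmu\|^2=(\log\log n)^{3/4}$ then satisfies (\ref{eq:condx}), yet $D(\bmu)=(\log\log n)^{3/4}$. Theorem \ref{th:gen} shows that the assertion itself, from which their upper bounds for cycles and lattices are derived, is correct as stated.

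\section{Proofs}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{th:key}]
Put $w_i=(1+\lambda\rho_i)^{-1}$ and $\bw=(w_1,\ldots,w_N)^\top$. Expanding $\bX$ in an orthonormal eigenbasis of $L$ gives, under $H_0$ and for all $\lambda$ simultaneously,
\begin{equation}
\label{eq:spectral}
T_\lambda={\sqrt K\,\xi_0+\sum_{i=1}^Nw_i\xi_i\over(K+\|\bw\|^2)^{1/2}}.
\end{equation}
Here $\xi_0\sim(\chi^2_K-K)/\sqrt K$ and $\xi_1,\ldots,\xi_N\sim\chi_1^2-1$ are independent, each with mean $0$ and variance $2$. If $N=0$, then (\ref{eq:null}) follows from Chebyshev's inequality. Otherwise, consider the curve of unit vectors $\bu(\lambda)=\bw/\|\bw\|$. Primes will denote derivatives in $\lambda$.

\paragraph{Length of the curve.}
We have $w_i'=-a_iw_i$, where the numbers $a_i=\rho_i/(1+\lambda\rho_i)$ are nondecreasing in $i$. Hence
$$
u_i'=u_i\Bigl(\sum_ju_j^2a_j-a_i\Bigr).
$$
Both terms in the parentheses lie in $[a_1,a_N]$. Thus $\|\bu'\|\le a_N-a_1$, and
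\begin{equation}
\label{eq:length}
\int_0^\infty\|\bu'\|\,d\lambda\le\left[\log{1+\lambda\rho_N\over1+\lambda\rho_1}\right]_{\lambda=0}^{\infty}=\log\kappa.
\end{equation}

\paragraph{Null distribution.}
Split the indices $0,\ldots,N$ at $64s^2$, and write
$$
R^2=\sum_{i\le64s^2}\xi_i^2,\qquad S_\lambda=\sum_{i>64s^2}u_i(\lambda)\xi_i,
$$
with $R\ge0$ and an empty sum equal to zero. The coefficients in (\ref{eq:spectral}) form a unit vector, and those with $i\ge1$ equal $u_i$ times a common factor in $[0,1]$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:split}
T_\lambda\le R+\max\{S_\lambda,0\},\qquad\text{where}\qquad\EE R^2\le2(64s^2+1)\le(12s)^2.
\end{equation}

The coordinates of the unit vector $\bu$ are positive and nonincreasing, so $u_i\le i^{-1/2}$. In particular, $2su_i\le1/4$ for every index in $S_\lambda$. For $0\le b\le1/4$ and $i\ge1$,
$$
\log\EE e^{b\xi_i}=-b-{1\over2}\log(1-2b)=\sum_{k\ge2}{(2b)^k\over2k}\le2b^2.
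$$
By independence, for each $\lambda$,
$$
\EE e^{2sS_\lambda}\le e^{8s^2}\qquad\text{and}\qquad\EE(S_\lambda')^2\le2\|\bu'\|^2.
$$
Now apply the fundamental theorem of calculus to $e^{sS_\lambda}$, followed by the Cauchy--Schwarz inequality and (\ref{eq:length}):
\begin{align*}
\EE\sup_{\lambda\ge0}e^{sS_\lambda}
&\le\EE e^{sS_0}+s\int_0^\infty\EE\bigl[e^{sS_\lambda}|S_\lambda'|\bigr]\,d\lambda\\
&\le e^{4s^2}\bigl(1+\sqrt2\,s\log\kappa\bigr)\le e^{6s^2}.
\end{align*}
The last step uses $1\le\sqrt2\,s\le e^{s^2}$ and $1+\log\kappa\le e^{s^2}$. For $t\ge1$, Markov's inequality and (\ref{eq:split}) yield
\begin{align*}
\PP_0\{T_{\max}>20st\}&\le\PP_0\{R>12st\}+\PP_0\Bigl\{\sup_\lambda S_\lambda>8st\Bigr\}\\
&\le t^{-2}+e^{(6-8t)s^2}\le t^{-2}+e^{-2t}\le2t^{-2}.
\end{align*}
This is (\ref{eq:null}).

\paragraph{Power.}
Taking $t=3/(2\sqrt\alpha)$ in (\ref{eq:null}) shows that $q_\alpha\le30s/\sqrt\alpha$. Suppose that $D=D(\bmu)\ge60s/\sqrt\alpha$, and let $\lambda\in[0,\infty]$ attain the maximum defining $D$. Since $H_\lambda^2\preceq H_\lambda$ and $\|H_\lambda\|_{\rm F}\ge\sqrt K\ge1$,
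$$
\EE_{\bmu}T_\lambda=D,\qquad
\mathrm{var}_{\bmu}(T_\lambda)=2+{4\bmu^\top H_\lambda^2\bmu\over\|H_\lambda\|_{\rm F}^2}\le2+4D.
$$
Chebyshev's inequality gives
$$
\beta(\varphi_T;\bmu)\le\PP_{\bmu}\{T_\lambda\le D/2\}\le{8+16D\over D^2}\le{17\over D},
$$
which is (\ref{eq:power}).
\end{proof}

When $\kappa$ is bounded, as in Theorem \ref{th:er}, even the splitting and the exponential moments can be skipped. Applying the fundamental theorem of calculus directly to $\sum_{i\ge1}u_i\xi_i$, we get $\EE_0|T_{\max}|\le\sqrt2\,(2+\log\kappa)$ from (\ref{eq:spectral}) and (\ref{eq:length}).

Both remaining proofs use a comparison with the complete graph. If $\bar x$ is the average of the coordinates of $\bx$ and $\one$ is the vector of ones, then summing over all unordered pairs of nodes gives
\begin{equation}
\label{eq:complete}
\bx^\top L\bx\le\sum_{\{v,v'\}}(x_v-x_{v'})^2=n\|\bx-\bar x\one\|^2\le n\|\bx\|^2.
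\end{equation}
In particular, $\rho_N\le n$.

\begin{proof}[Proof of Theorem \ref{th:er}]
Write $r^2=r^2_{\rm ER}(\eta^2)$.

\paragraph{Upper bound.}
Let $\mathcal G_n$ consist of the graphs in which every two nodes have at least $m=(n-2)p^2/2$ common neighbors. For a given pair, the number of common neighbors is ${\rm Bin}(n-2,p^2)$. The inequality $\PP\{{\rm Bin}(k,\theta)\le k(\theta-\delta)\}\le e^{-2k\delta^2}$ of \cite{Hoeffding1963}, with $\delta=p^2/2$, and a union bound over pairs give the stated probability.

For $G\in\mathcal G_n$ we count paths, in the manner of \cite{DiaconisStroock1991}. Sum the inequality
$$
(x_v-x_{v'})^2\le2(x_v-x_z)^2+2(x_z-x_{v'})^2
$$
over all pairs $\{v,v'\}$ and their common neighbors $z$. An edge lies on at most $2n$ paths of length two, so the identity in (\ref{eq:complete}) gives $mn\|\bx-\bar x\one\|^2\le4n\,\bx^\top L\bx$. As $m\ge np^2/4$,
\begin{equation}
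\label{eq:gap}
\|\bx-\bar x\one\|^2\le{16\over np^2}\,\bx^\top L\bx.
\end{equation}
Thus $G$ is connected, $\kappa\le16/p^2$, and $s$ is bounded in terms of $p$ alone.

By (\ref{eq:power}), it now suffices to check that
$$
D(\bmu)\ge\|\bmu\|^2/r^2-16/p^2\qquad\text{for all }\bmu\in\Theta_G(\eta^2).
$$
If $r^2=n^{1/2}$, this follows by taking $\lambda=0$. Otherwise $r^2=\max\{1,\eta^2/n\}$. Taking $\lambda=\infty$ and using (\ref{eq:gap}), we then have
$$
r^2D(\bmu)\ge D(\bmu)\ge\|\bmu\|^2-\|\bmu-\bar\mu\one\|^2\ge\|\bmu\|^2-16r^2/p^2.
$$

\paragraph{Lower bound.}
Let $G$ be any graph, and let $\mathcal U\subset\Theta_G(\eta^2)$ be a nonempty finite set of vectors of norm $r$. Denote by $\Lambda$ the average of the likelihood ratios $d\PP_{\bmu}/d\PP_0$ over $\mathcal U$. By the Cauchy--Schwarz inequality,
$$
(1-\alpha)^2\le[\EE_0(1-\Psi)]^2\le\EE_0[(1-\Psi)\Lambda]\,\EE_0[\Lambda^{-1}]\le\max_{\bmu\in\mathcal U}\beta(\Psi;\bmu)\,\EE_0[\Lambda^{-1}].
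$$
It remains to choose $\mathcal U$ with $\EE_0[\Lambda^{-1}]\le e$.

If $\eta^2\le n$, then $r=1$, and we take $\mathcal U=\{n^{-1/2}\one\}$. Under $H_0$, $\Lambda=e^{Z-1/2}$ with $Z$ standard normal, so $\EE_0[\Lambda^{-1}]=e$.

If $\eta^2>n$, we use random signs, as in \cite{Ingster1993}. Take $\mathcal U=\{-a,a\}^n$ with $a=r/\sqrt n$. This set lies in $\Theta_G(\eta^2)$ by (\ref{eq:complete}), since $nr^2\le\eta^2$. Here $\Lambda=\prod_ve^{-a^2/2}\cosh(aX_v)$. From
$$
{1\over\cosh y}\le{1\over1+y^2/2}\le1-{y^2\over2}+{y^4\over4}
$$
we obtain
$$
\EE_0[\Lambda^{-1}]\le\left[e^{a^2/2}\left(1-{a^2\over2}+{3a^4\over4}\right)\right]^n\le e^{3na^4/4}\le e,
$$
because $na^4=r^4/n\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
We first verify the standard bound $\kappa\le n^3$, which is trivial if there are no edges. A unit eigenvector $\bx$ for $\rho_1$ has a coordinate with $|x_v|\ge n^{-1/2}$. Since $\bx$ sums to zero on each component, a path with fewer than $n$ edges joins $v$ to a node $v'$ where $\bx$ has the opposite sign. The Cauchy--Schwarz inequality along this path gives
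$$
1/n\le(x_v-x_{v'})^2\le n\,\bx^\top L\bx=n\rho_1.
$$
Together with $\rho_N\le n$, this proves the bound. Hence $s=O(\sqrt{\log\log n})$, and the first assertion follows from (\ref{eq:power}).

For the second, take $\lambda=x_\ast/(2\eta^2)$, so that $\|H_\lambda\|_{\rm F}=x_\ast/\sqrt{\log\log n}$ by (\ref{eq:master}). Every $\bmu\in\Theta_G(\eta^2)$ satisfies $\bmu^\top H_\lambda\bmu\ge\|\bmu\|^2-x_\ast/2$. Indeed, $H_\lambda\succeq I-\lambda L$ when $\eta>0$, and $H_\infty\bmu=\bmu$ when $\eta=0$. Therefore
$$
D(\bmu)\ge\left({\|\bmu\|^2\over x_\ast}-{1\over2}\right)\sqrt{\log\log n},
$$
and (\ref{eq:condx}) implies (\ref{eq:condD}).
\end{proof}

\end{document}
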